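# An Osgood-type coderivative criterion for Lipschitzian stability of extended generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lipschitz-like property of the solution map
$$S(x)=\{y\in Y\mid 0\in F(x,y)+Q(x,y)\},\qquad x\in X,$$
where $F,Q\colon X\times Y\rightrightarrows Z$ are closed-graph mappings between Asplund spaces. We give a coderivative criterion, with an estimate of the Lipschitzian bound, that neither assumes nor implies a linear error bound. It has two hypotheses. First, approximate solutions must lead to exact ones; this is automatic if $Y$ and $Z$ are finite-dimensional and one of the mappings is locally bounded. Second, a coderivative inequality must hold for multipliers of size at most $\pi(\rho)$, where $\rho$ is the residual and $\pi$ is a nonincreasing weight with divergent integral at zero. The criterion fails for every integrable weight, and the first hypothesis cannot be omitted for any infinite-dimensional $Y$. The stability theorem of Mordukhovich and Nam and the directional criterion of Gfrerer and Outrata follow as consequences. In finite dimensions we obtain a pointbased condition with no qualification requirement. It characterizes a stability property of inexact solutions, and for semialgebraic data it holds outside a lower-dimensional set of parameters.

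*Keywords:* Variational analysis; Asplund spaces; Coderivatives; Generalized equations; Lipschitzian stability; Osgood condition

## 1. Introduction

Generalized equations were introduced by Robinson [20] as a common model for variational inequalities, complementarity problems and optimality systems. In his model one of the two summands is single-valued. Stationarity conditions for a sum of two nonsmooth functions, as well as set-valued variational inequalities, lead to the *extended generalized equation*
$$0\in F(x,y)+Q(x,y),\tag{1.1}$$
in which both $F,Q\colon X\times Y\rightrightarrows Z$ are set-valued. We ask when its solution map $S$ is Lipschitz-like around a solution $\bar p=(\bar x,\bar y)$.

Mordukhovich and Nam [16, Theorem 5.3] gave the following answer in Asplund spaces. Let $\bar z\in F(\bar p)\cap(-Q(\bar p))$. Assume that the graphs are locally closed, that $F\cap(-Q)$ is inner semicontinuous at $(\bar p,\bar z)$, that one of the mappings is SNC and the other PSNC, and that
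$$p^*\in D^*_NF(\bar p,\bar z)(z^*)\cap\big(-D^*_NQ(\bar p,-\bar z)(z^*)\big)\ \Longrightarrow\ p^*=0,\ z^*=0,\tag{1.2}$$
$$(x^*,0)\in D^*_NF(\bar p,\bar z)(z^*)+D^*_NQ(\bar p,-\bar z)(z^*)\ \Longrightarrow\ x^*=0.\tag{1.3}$$
Then $S$ is Lipschitz-like around $\bar p$. If $\dim X<\infty$, then $\operatorname{lip}S(\bar p)$ does not exceed
$$\ell_N:=\sup\big\{\|x^*\|\ \big|\ (x^*,y^*)\in D^*_NF(\bar p,\bar z)(z^*)+D^*_NQ(\bar p,-\bar z)(z^*),\ z^*\in Z^*,\ \|y^*\|\le1\big\}.\tag{1.4}$$

Related criteria in infinite dimensions are due to Huy and Yao [10], Durea and Strugariu [7], and Ngai, Tron and Théra [17]; see Cuong and Kruger [5] for a unified account. In finite dimensions, Gfrerer and Outrata [9] test only critical directions and use metric subregularity as the qualification condition. To our knowledge, all these criteria assume or imply a *linear error bound* for the solution set. Such a bound may fail along a whole branch of stable solutions, as in Example 5.7.

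In this paper we dispense with it. We take points on the graphs of $F$ and $-Q$ at a small distance $\rho$ and follow them as the parameter moves. A coderivative inequality limits the rate of growth of $\rho$ by $1/\pi(\rho)$. If $\int_0^1\pi=\infty$, a zero gap cannot open. The results are as follows.

- Theorem 5.1 gives the Lipschitz-like property, with a bound valid for every Asplund space $X$, under a multiplier condition and the assumption that the system is *gap-free* (Definition 4.1). It does not assume (1.2), normal compactness or inner semicontinuity. Proposition 5.6 shows that the divergence of the integral and the gap-free property are both needed.
- Corollaries 5.3 and 5.5 derive the criteria of [16] and [9] from this theorem. The second of them extends [9] to systems that are not subregular.
- Theorem 5.4 shows that in finite dimensions (1.2) can be deleted if the sum in (1.3) and (1.4) is replaced by an asymptotic sum. The new condition is necessary and sufficient for a stability property of inexact solutions.

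For the Lipschitz-like property of $S$ alone, we prove necessity only for convex graphs in finite dimensions.

Several ideas come from elsewhere. The integral condition is Osgood's uniqueness condition [18]. Smallness of the product of multiplier and residual appears in the fuzzy sum rules of Borwein and Zhu [3] and in the operation $\widehat+$ of Kashiwara and Schapira [12], which is the asymptotic sum used here. Possibly unbounded multiplier sequences are used for intersection rules by Mehlitz [14]. For smooth equations, inequalities of the type (5.2) below go back to the work of Kuo [13] and Verdier [21] in singularity theory.

Section 2 collects the tools. Section 3 contains the continuation lemma on which the paper rests. Section 4 treats the passage from approximate to exact solutions and the limits of multipliers. The stability results, their sharpness and examples are in Section 5.

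All spaces are Asplund and $X\ne\{0\}$. Products carry the maximum norm unless stated otherwise, and $B(v,r)$ is a closed ball.

## 2. Basic definitions and preliminaries

We follow [15]. The *Fréchet normal cone* $\widehat N(v;\Theta)$ consists of all $v^*$ with $\langle v^*,v'-v\rangle\le o(\|v'-v\|)$ for $v'\in\Theta$. The *limiting normal cone* $N(v;\Theta)$ consists of the weak\* limits of sequences $v_k^*\in\widehat N(v_k;\Theta)$ with $v_k\to v$ in $\Theta$. For a mapping $T$, the *Fréchet coderivative* is
$$\widehat D^*T(a,b)(b^*)=\{a^*\mid (a^*,-b^*)\in\widehat N((a,b);\operatorname{gph}T)\}.$$
The *normal coderivative* $D_N^*T$ is defined in the same way with $N$.

Consider weak\* null sequences $(a_k^*,b_k^*)$ of Fréchet normals to $\operatorname{gph}T$ at points tending to $(\bar a,\bar b)$. The mapping is *SNC* at $(\bar a,\bar b)$ if all such sequences are norm null. It is *PSNC* if $\|b_k^*\|\to0$ implies $\|a_k^*\|\to0$ for such sequences. It is *inner semicontinuous* at $(\bar a,\bar b)$ if $d(\bar b,T(a))\to0$ as $a\to\bar a$ in $\operatorname{dom}T$.

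The mapping $T$ is *Lipschitz-like* around $(\bar a,\bar b)$ if, for some $\ell$, we have $d(b,T(a'))\le\ell\|a-a'\|$ for all $(a,b)\in\operatorname{gph}T$ near $(\bar a,\bar b)$ and all $a'$ near $\bar a$. The infimum of such $\ell$ is $\operatorname{lip}T(\bar a,\bar b)$, with $\inf\emptyset=\infty$.

**Theorem 2.1** (Neighborhood criterion [15, Theorem 4.7]). *If $\operatorname{gph}T$ is closed around $(\bar a,\bar b)$, then $\operatorname{lip}T(\bar a,\bar b)$ is the infimum of all $\ell$ such that $\|a^*\|\le\ell\|b^*\|$ for every Fréchet normal $(a^*,b^*)$ to $\operatorname{gph}T$ at every point near $(\bar a,\bar b)$.*

**Lemma 2.2** (Ekeland's principle and the fuzzy sum rule [8], [15, Theorems 2.26 and 2.33]).

(i) *Let $\Phi$ be lower semicontinuous and bounded below on a complete metric space, and let $\Phi(v_0)<\infty$. Then there is $\hat v$ that minimizes $\Phi+d(\cdot,\hat v)$ and satisfies $\Phi(\hat v)+d(\hat v,v_0)\le\Phi(v_0)$.*

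(ii) *Let $\hat v$ be a local minimizer of a continuous convex function $\Psi$ on a set $\Theta$ closed around $\hat v$. For every $\eta>0$ there are $v\in\Theta\cap B(\hat v,\eta)$, $v'\in B(\hat v,\eta)$ and $n\in\widehat N(v;\Theta)$ with $d(-n,\partial\Psi(v'))\le\eta$.*

We also use the weak\* sequential compactness of dual balls of Asplund spaces, and the fact that the Fréchet normal cone to a product is the product of the Fréchet normal cones.

## 3. Multipliers at approximate solutions

Write the points of $U:=X\times Y\times Z$ as $u=(p,z)=(x,y,z)$, and put
$$\Omega_1:=\operatorname{gph}F,\qquad \Omega_2:=\operatorname{gph}(-Q),\qquad\Omega:=\Omega_1\cap\Omega_2.$$
Then $\operatorname{gph}S$ is the projection of $\Omega$ to $X\times Y$. We say that the graphs are *closed over* $\bar p$ if both sets $\Omega_i\cap(B(\bar p,\delta)\times Z)$ are closed for some $\delta>0$.

A *pair* is an element $(u_1,u_2)$ of $\Omega_1\times\Omega_2$, and $\rho:=\|u_1-u_2\|$ is its *gap*. A *multiplier* is a pair together with normals $n_i\in\widehat N(u_i;\Omega_i)$. We always write
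$$n_1+n_2=(x^*,y^*,z^*).$$
In terms of coderivatives, $n_1=(p_1^*,-z_1^*)$ and $n_2=(p_2^*,z_2^*)$, where
$$p_1^*\in\widehat D^*F(p_1,z_1)(z_1^*),\qquad p_2^*\in\widehat D^*Q(p_2,-z_2)(z_2^*).$$
Thus $(x^*,y^*)=p_1^*+p_2^*$ and $z^*=z_2^*-z_1^*$.

A *weight* is a continuous nonincreasing function $\pi\colon(0,\infty)\to(0,\infty)$. It is *divergent* if $\int_0^1\pi(s)\,ds=\infty$. Examples are $c/s$ and $c/(s\log(e+1/s))$ with any $c>0$. For $\ell>0$ put
$$D_\ell(x,y):=\inf\{\|x-\hat x\|+\|y-\hat y\|/\ell\mid(\hat x,\hat y)\in\operatorname{gph}S\}.$$

**Definition 3.1** (Multiplier condition). A multiplier with $\|x^*\|=1$ is *$(\pi,\ell)$-admissible* if either $n_2=0$, or $\rho>0$ and
$$\|n_2\|\le\pi(\rho),\qquad \rho\|n_2\|\le3D_\ell(p_1).\tag{3.1}$$
Condition $\mathrm M(\pi,\ell)$ holds at $\bar p\in\operatorname{gph}S$ if there is $\delta>0$ such that $\liminf_k\|y_k^*\|\ge1/\ell$ for every sequence of $(\pi,\ell)$-admissible multipliers with
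$$p_{1k}\in B(\bar p,\delta),\qquad\rho_k\le\delta,\qquad\sup_k\|n_{2k}\|<\infty,\qquad\|z_k^*\|\to0.$$

Both restrictions in (3.1) reduce the set of multipliers to be tested. The second may be ignored, or used with any available upper estimate of $D_\ell$. For instance, a linear error bound makes the admissible normals $n_2$ uniformly bounded.

**Lemma 3.2** (Continuation of approximate solutions). *Let the graphs be closed over $\bar p$, and let $\mathrm M(\pi,\ell)$ hold at $\bar p$ with a divergent weight. For every $L>\ell$ there is $r_0>0$ with the following property. For all $(x_0,y_0)\in\operatorname{gph}S\cap B(\bar p,r_0)$, $x'\in B(\bar x,r_0)$ and $\sigma>0$, there is a pair with*
$$x_1=x',\qquad\|y_1-y_0\|\le L\|x'-x_0\|,\qquad\rho<\sigma.$$

**Proof.** Take $\delta$ that serves both for the closedness and for $\mathrm M(\pi,\ell)$. Choose $r_0$ with $(3+2L)r_0\le\delta/2$. Put $r:=\|x'-x_0\|\le2r_0$, pick $u_0=(x_0,y_0,z_0)\in\Omega$, and assume without loss of generality that $\sigma<\delta/4$.

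*Step 1: the penalty.* For $j\in\mathbb N$ let
$$\varphi(s):=\tfrac12\min\{js,\pi(s)\},\qquad\varphi(0):=0,\qquad P(t):=\int_0^t\varphi(s)\,ds.$$
Since $\pi$ is divergent, monotone convergence allows us to fix $j$ with $P(\sigma)>r$. The function $\varphi$ is continuous. As $\pi$ is nonincreasing, $\varphi(s)\ge(s/t)\varphi(t)$ for $0<s\le t$. Hence
$$t\varphi(t)\le2P(t).\tag{3.2}$$

*Step 2: Ekeland's principle.* Let $\mathcal D$ be the set of pairs $v=(u_1,u_2)$ with $p_1,p_2\in B(\bar p,\delta)$. For $\varepsilon>0$ it is complete in the metric
$$d_\varepsilon(v,v'):=\|y_1-y_1'\|/L+\varepsilon\min\{1,\|v-v'\|\}.$$
Apply Lemma 2.2(i) to $\Phi(v):=\|x_1-x'\|+P(\|u_1-u_2\|)$ and the initial point $(u_0,u_0)$. We obtain $\hat v=(a,b)\in\mathcal D$ that minimizes $\Phi+d_\varepsilon(\cdot,\hat v)$. Writing $a=(x_a,y_a,z_a)$ and $\hat\rho:=\|a-b\|$, we have
$$\|x_a-x'\|+P(\hat\rho)+\|y_a-y_0\|/L\le r.\tag{3.3}$$
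Thus $\hat\rho<\sigma$, $p_a\in B(\bar p,\delta/2)$ and $p_b\in B(\bar p,3\delta/4)$. If $x_a=x'$ for some $\varepsilon$, we are done. Suppose that $x_a\ne x'$ for every $\varepsilon>0$.

Let $\hat u=(\hat x,\hat y,\hat z)\in\Omega$. If $(\hat u,\hat u)\in\mathcal D$, the minimality of $\hat v$ gives
$$P(\hat\rho)\le\|x_a-\hat x\|+\|y_a-\hat y\|/L+\varepsilon.$$
Otherwise the right-hand side is at least $\frac\delta2\min\{1,1/L\}\ge r$, and the same inequality follows from (3.3). Since $L>\ell$, we get
$$P(\hat\rho)\le D_\ell(p_a)+\varepsilon.\tag{3.4}$$

*Step 3: multipliers.* For $t$ near $\hat\rho$ we have $P(t)\le P(\hat\rho)+(\varphi(\hat\rho)+\varepsilon)|t-\hat\rho|$. Therefore $\hat v$ is a local minimizer on $\Omega_1\times\Omega_2$ of the convex function
$$\|x_1-x'\|+\|y_1-y_a\|/L+(\varphi(\hat\rho)+\varepsilon)\|(u_1-u_2)-(a-b)\|+\varepsilon\|v-\hat v\|.$$
Apply Lemma 2.2(ii) with $\eta<\min\{\varepsilon,\|x_a-x'\|\}$, together with the sum rule of convex analysis. This yields a multiplier at a pair within $\varepsilon$ of $\hat v$ such that
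$$n_1=-(e^*,f^*,0)-h+r_1,\qquad n_2=h+r_2,$$
where $\|e^*\|=1$, $\|f^*\|\le1/L$, $\|h\|\le\varphi(\hat\rho)+\varepsilon$ and $\|r_1\|+\|r_2\|\le2\varepsilon$. Consequently,
$$\big|\|x^*\|-1\big|\le2\varepsilon,\quad\|y^*\|\le1/L+2\varepsilon,\quad\|z^*\|\le2\varepsilon,\quad\|n_2\|\le\varphi(\hat\rho)+3\varepsilon.\tag{3.5}$$

*Step 4: admissibility.* Take $\varepsilon_k\downarrow0$ such that $\hat\rho_k\to\rho_\infty\in[0,\sigma]$.

If $\rho_\infty=0$, then $\|n_{2k}\|\to0$. We replace $n_{2k}$ by $0$, which changes $(x_k^*,y_k^*,z_k^*)$ by $o(1)$.

If $\rho_\infty>0$, then $\limsup_k\|n_{2k}\|\le\varphi(\rho_\infty)\le\pi(\rho_\infty)/2$. Moreover, (3.2), (3.4) and the Lipschitz continuity of $D_\ell$ give
$$\limsup_k\rho_k\|n_{2k}\|\le2P(\rho_\infty),\qquad\liminf_kD_\ell(p_{1k})\ge P(\rho_\infty)>0.$$

In both cases the multipliers, divided by $\|x_k^*\|\to1$, are $(\pi,\ell)$-admissible for large $k$. They meet all the requirements in Definition 3.1, whereas $\limsup_k\|y_k^*\|\le1/L<1/\ell$ by (3.5). This contradicts $\mathrm M(\pi,\ell)$. ∎

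## 4. Gap-free systems and limits of multipliers

Call a sequence of pairs *$\delta$-approximating* if $p_{1k}\in B(\bar p,\delta)$, $\rho_k\to0$, and $x_{1k}$ converges in norm to some $x$.

**Definition 4.1** (Gap-free systems). System (1.1) is *gap-free* around $\bar p$ if $\operatorname{gph}S$ is closed around $\bar p$ and, for some $\delta>0$, every $\delta$-approximating sequence satisfies
$$\liminf_{x'\to x}d(y,S(x'))\le\limsup_k\|y_{1k}-y\|\quad\text{for all }y\in Y.$$
The value $x'=x$ is allowed in the lower limit.

To localize in $z$ we use the *lifted system*. Its decision variable is $w=(y,z)$, its range space is $\{0\}$, and its two mappings take the value $\{0\}$ on $\Omega_1$ and $\Omega_2$, respectively, and are empty elsewhere. It has the same pairs and normals as (1.1), and its solution map is
$$\Sigma(x):=\{(y,z)\mid(x,y,z)\in\Omega\}.$$
We call $(\Omega_1,\Omega_2)$ *gap-free at* $\bar u\in\Omega$ if the lifted system is gap-free around $\bar u$ for every equivalent norm on $Y\times Z$.

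**Proposition 4.2** (Sufficient conditions for the gap-free property). *Let the graphs be closed over $\bar p$. System (1.1) is gap-free around $\bar p$ if, for some $\delta>0$, one of the following holds.*

(a) *$\operatorname{gph}S$ is closed around $\bar p$, and $d(p_{1k},\operatorname{gph}S)\to0$ along $\delta$-approximating sequences.*

(b) *$Y$ and $Z$ are finite-dimensional, and $z_{1k}$ is bounded along $\delta$-approximating sequences.*

(c) *$Y$ is reflexive, $Z=Y^*$, and $z_{1k}$ is bounded along $\delta$-approximating sequences. For $x$ near $\bar x$, the operators $F(x,\cdot)$ and $Q(x,\cdot)$ are maximal monotone, and their graphs depend lower semicontinuously on $x$ in the norm topology.*

*The boundedness in (b) and (c) holds if $F$ or $Q$ is locally bounded.*

*Further, let $\Omega_1,\Omega_2$ be closed around $\bar u\in\Omega$. They are gap-free at $\bar u$ if $d(u_1,\Omega)\to0$ uniformly as $\rho\to0$ for pairs near $\bar u$. They are also gap-free at $\bar u$ under (b) or (c) with the boundedness requirement omitted.*

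**Proof.** Case (a) is immediate. In cases (b) and (c), decrease $\delta$ if necessary and pass to a subsequence along which $(y_{1k},z_{1k})$ converges weakly to some $(\hat y,\hat z)$. It suffices to show that $(x,\hat y,\hat z)\in\Omega$. The required inequality then follows from the weak lower semicontinuity of the norm, and the closedness of $\operatorname{gph}S$ follows by taking $u_{1k}=u_{2k}$.

In case (b) the inclusion holds because the graphs are closed. In case (c) we use the two-operator closedness argument (cf. Bauschke [1]). Take $a^*\in F(x,a)$ and $b^*\in Q(x,b)$. Approximate these graph points in norm by points of $\operatorname{gph}F(x_{1k},\cdot)$ and $\operatorname{gph}Q(x_{2k},\cdot)$, and add the two monotonicity inequalities. Since $\langle z_{1k},y_{1k}\rangle-\langle z_{2k},y_{2k}\rangle\to0$, the limit is
$$\langle\hat z-a^*,\hat y-a\rangle+\langle-\hat z-b^*,\hat y-b\rangle\ge0.$$
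By maximality, the infimum of each summand over the corresponding graph is nonpositive. Hence both infima vanish, and maximality gives $\hat z\in F(x,\hat y)$ and $-\hat z\in Q(x,\hat y)$.

The same arguments apply to the lifted system. There $\operatorname{gph}\Sigma=\Omega$ is locally closed, and $z_{1k}$ is bounded by definition. ∎

Now let $X,Y,Z$ be finite-dimensional. For $\bar u\in\Omega$, the *asymptotic sum* $\Lambda(\bar u)$ is the set of all limits of $n_{1k}+n_{2k}$ along multipliers with
$$u_{1k}\to\bar u,\qquad u_{2k}\to\bar u,\qquad\rho_k\|n_{2k}\|\to0.$$
The normals themselves may be unbounded. A diagonal argument shows that $\Lambda(\bar u)$ is a closed cone. Hence the condition
$$(x^*,0,0)\in\Lambda(\bar u)\ \Longrightarrow\ x^*=0\tag{4.1}$$
is equivalent to the finiteness of
$$\ell_\Lambda:=\sup\{\|x^*\|\mid(x^*,y^*,0)\in\Lambda(\bar u),\ \|y^*\|\le1\}.$$

Condition (1.2) says that $N(\bar u;\Omega_1)\cap(-N(\bar u;\Omega_2))=\{0\}$. It forces the normals above to be bounded. In that case $\Lambda(\bar u)=N(\bar u;\Omega_1)+N(\bar u;\Omega_2)$, condition (4.1) becomes (1.3), and $\ell_\Lambda=\ell_N$.

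The next statement can be deduced from the isotropy theorem for $\widehat+$ in [12, Chapter VIII]. We include a direct proof.

**Proposition 4.3** (Generic validity for semialgebraic data). *Let $X,Y,Z$ be finite-dimensional and let $F,Q$ be semialgebraic. There is a semialgebraic set $E\subset X$ with $\dim E<\dim X$ such that (4.1) holds at every $\bar u\in\Omega$ with $\bar x\notin E$.*

**Proof.** Let $E$ be the set of $x$ such that (4.1) fails at some $(x,y,z)\in\Omega$. It is semialgebraic by the Tarski–Seidenberg theorem [2]. Suppose that it contains a nonempty open ball $G$.

By semialgebraic choice, there are semialgebraic maps $u(x)=(x,y(x),z(x))$ and $\xi(x)\ne0$ on $G$, and semialgebraic multipliers $u_i(x,t),n_i(x,t)$ on $G\times(0,1)$, such that
$$\|u_i-u(x)\|\le t,\qquad\|n_1+n_2-(\xi(x),0,0)\|\le t,\qquad\|u_1-u_2\|\,\|n_2\|\le t.$$

We use Puiseux's theorem with parameters [19]. For finitely many bounded semialgebraic functions of $(x,t)$, after shrinking $G$ and substituting $t=\tau^m$ for some $m\in\mathbb N$, each function is either identically zero or of the form $\tau^jc(x,\tau)$ for small $\tau>0$. Here $j\ge0$, and $c$ is analytic and nowhere zero on $G\times(-\tau_0,\tau_0)$.

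Apply this to the coordinates of $u_1-u$, $u_2-u$ and $u_1-u_2$, shrinking $G$ so that $u$ is analytic as well. Fix $x\in G$ and $q\in X$, and let $\partial$ denote the derivative with respect to $x$ in the direction $q$. As $\tau\downarrow0$,
$$\partial u_1\to\partial u(x),\qquad\|\partial(u_1-u_2)\|=O(\|u_1-u_2\|).$$
For fixed $\tau$, the smooth curve $s\mapsto u_i(x+sq,\tau^m)$ lies in $\Omega_i$ for small $s$ of either sign. Hence $\langle n_i,\partial u_i\rangle=0$, and so
$$\langle n_1+n_2,\partial u_1\rangle=\langle n_2,\partial(u_1-u_2)\rangle\to0.$$
The left-hand side tends to $\langle\xi(x),q\rangle$. Since $q$ is arbitrary, $\xi(x)=0$, a contradiction. ∎

The generic Lipschitz-like property of closed semialgebraic mappings is known from Ioffe [11]. The point of Proposition 4.3 is that a test on the separate data $F$ and $Q$ is satisfied at generic parameters, even when (1.2) fails at every solution.

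## 5. Lipschitzian stability of extended generalized equations

**Theorem 5.1** (Lipschitzian stability without linear error bounds). *Let $X,Y,Z$ be Asplund, let $\bar p\in\operatorname{gph}S$, and let the graphs of $F$ and $Q$ be closed over $\bar p$. Assume that (1.1) is gap-free around $\bar p$, and that $\mathrm M(\pi,\ell)$ holds at $\bar p$ for some divergent weight $\pi$ and some $\ell>0$. Then $S$ is Lipschitz-like around $\bar p$, and*
$$\operatorname{lip}S(\bar p)\le\ell.$$

**Proof.** Fix $L>\ell$. By Lemma 3.2 and the gap-free property, there is $r_0>0$ such that $\operatorname{gph}S\cap B(\bar p,r_0)$ is closed and the following holds. For $(x,y)\in\operatorname{gph}S\cap B(\bar p,r_0)$, $x'\in B(\bar x,r_0)$ and $\eta>0$, there is $(\tilde x,\tilde y)\in\operatorname{gph}S$ with
$$\|\tilde x-x'\|\le\eta,\qquad\|\tilde y-y\|\le L\|x'-x\|+\eta.\tag{5.1}$$

We finish by the Lyusternik–Graves iteration (cf. [6]). Choose $s>0$ with $(1+2L)s<r_0$. Let $(x_0,y_0)\in\operatorname{gph}S\cap B(\bar p,s)$ and $x'\in B(\bar x,s)$, and let $\eta>0$ satisfy $(1+2L)s+(L+1)\eta<r_0$. Use (5.1) at the $k$th step with $\eta2^{-k}$ in place of $\eta$. This produces solutions $(x_k,y_k)$ with $\|x_k-x'\|\le\eta2^{-k}$ and
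$$\sum_{k\ge1}\|y_k-y_{k-1}\|\le L\|x'-x_0\|+(L+1)\eta.$$
The same estimate for partial sums keeps all iterates in $B(\bar p,r_0)$. They converge to a point $(x',y')\in\operatorname{gph}S$. Letting $\eta\downarrow0$ gives $d(y_0,S(x'))\le L\|x'-x_0\|$. Since $L>\ell$ was arbitrary, the proof is complete. ∎

We next localize in $z$. An *Osgood modulus* is a continuous nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes only at $0$ and satisfies $\int_0^1ds/\omega(s)=\infty$.

**Corollary 5.2** (Local Osgood criterion). *Let $\Omega_1,\Omega_2$ be closed around $\bar u=(\bar p,\bar z)\in\Omega$ and gap-free at $\bar u$. Suppose that, for some $\ell,\mu>0$ and some Osgood modulus $\omega$,*
$$\|x^*\|\le\ell\|y^*\|+\mu\|z^*\|+\omega(\rho)\|n_2\|\tag{5.2}$$
*for all multipliers with $u_1,u_2$ near $\bar u$. Then the following hold.*

(i) *For every $L>1$, all $(x,y,z)\in\Omega$ near $\bar u$ and all $x'$ near $\bar x$, there is $(y',z')\in\Sigma(x')$ with*
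$$\|y'-y\|\le L\ell\|x'-x\|,\qquad\|z'-z\|\le L\mu\|x'-x\|.$$

(ii) *If $F\cap(-Q)$ is inner semicontinuous at $\bar u$, then $\operatorname{lip}S(\bar p)\le\ell$.*

(iii) *The same bound holds without inner semicontinuity if $\operatorname{gph}S$ is closed around $\bar p$ and every solution $p$ near $\bar p$ admits at least one $z$ such that the hypotheses hold at $(p,z)$ with this $\ell$. Here $\mu$ and $\omega$ may depend on $p$.*

**Proof.** Give $Y\times Z$ the norm $\max\{\|y\|/\ell,\|z\|/\mu\}$, whose dual is $\ell\|y^*\|+\mu\|z^*\|$. Let $c\ge1$ be an equivalence constant between the old and new norms on $U$. For $\theta\in(0,1)$, the weight $\pi(s):=\theta/(c\,\omega(cs))$ is divergent.

Every admissible multiplier of the lifted system satisfies $\omega(\rho)\|n_2\|\le\theta$ in the original norms. By (5.2), it also satisfies $\ell\|y^*\|+\mu\|z^*\|\ge1-\theta$. Theorem 5.1, applied to the lifted system, gives $\operatorname{lip}\Sigma(\bar u)\le1/(1-\theta)$. Letting $\theta\downarrow0$ proves (i).

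Under inner semicontinuity, every solution near $\bar p$ is the projection of a point of $\Omega$ near $\bar u$. This gives (ii).

For (iii), apply (i) at $(p,z)$ with $x'=x+tq$ and let $t\downarrow0$. We find that every $(x^*,y^*)\in\widehat N(p;\operatorname{gph}S)$ satisfies $\|x^*\|\le\ell\|y^*\|$. Theorem 2.1 completes the proof. ∎

**Corollary 5.3** (The theorem of Mordukhovich and Nam). *The hypotheses of [16, Theorem 5.3] imply those of Corollary 5.2(ii), with the last term of (5.2) omitted. If $\dim X<\infty$, every $\ell>\ell_N$ can be used.*

**Proof.** We claim that, for some $C$ and all multipliers near $\bar u$,
$$\|n_1\|+\|n_2\|\le C(\|y^*\|+\|z^*\|).\tag{5.3}$$
Otherwise there are multipliers at pairs tending to $(\bar u,\bar u)$ with $\|n_{1k}\|+\|n_{2k}\|=1$ and $\|y_k^*\|+\|z_k^*\|\to0$. Pass to weak\* limits $n_i\in N(\bar u;\Omega_i)$. Their sum has the form $(x^*,0,0)$. By (1.3) we have $x^*=0$, and then $n_1=n_2=0$ by (1.2).

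The normals to the SNC graph therefore tend to zero in norm. So do the $Z^*$-components of the other normals, because $\|z_k^*\|\to0$. By PSNC, these other normals also tend to zero in norm. This contradiction proves (5.3), which implies (5.2) with $\ell=\mu=C$.

The mapping $T(a):=\Omega_1\cap(\Omega_2+a)$ has a graph that is linearly isomorphic to $\Omega_1\times\Omega_2$. Its Fréchet normals are $(-n_2,n_1+n_2)$. By (5.3) and Theorem 2.1, $T$ is Lipschitz-like around $(0,\bar u)$. Since $u_1\in T(u_1-u_2)$, we get $d(u_1,\Omega)\le\kappa\rho$ for some $\kappa$ and all pairs near $\bar u$. Proposition 4.2 now gives the gap-free property.

Finally, let $\dim X<\infty$ and $\ell>\ell_N$. If no $\mu$ works, there are multipliers at pairs tending to $(\bar u,\bar u)$ with $1=\|x_k^*\|>\ell\|y_k^*\|+k\|z_k^*\|$. They are bounded by (5.3). Their weak\* limits have a sum $(x^*,y^*,0)$ with $\|x^*\|=1$ and $\|y^*\|\le1/\ell$. Hence $\ell_N\ge\ell$, a contradiction. ∎

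In finite dimensions the linear modulus gives a pointbased condition with an exact primal meaning.

**Theorem 5.4** (Pointbased criterion with no qualification condition). *Let $X,Y,Z$ be finite-dimensional, and let $\Omega_1,\Omega_2$ be closed around $\bar u\in\Omega$. The following are equivalent.*

(a) *Condition (4.1) holds.*

(b) *There are $\ell,\mu,\delta>0$ with the following property. For every pair with $u_1,u_2\in B(\bar u,\delta)$ and every $x'\in B(\bar x,\delta)$, there is a pair $(u_1',u_2')$ with $x_1'=x'$ such that, for $r:=\|x'-x_1\|$,*
$$\|y_1'-y_1\|\le\ell r,\qquad\|z_1'-z_1\|\le\mu r,\qquad\|(u_1'-u_2')-(u_1-u_2)\|\le\mu\rho r.$$

*The infimum of the numbers $\ell$ in (b) equals $\ell_\Lambda$. If $F\cap(-Q)$ is inner semicontinuous at $\bar u$, then $\operatorname{lip}S(\bar p)\le\ell_\Lambda$, with equality when both graphs are convex.*

**Proof.** Assume (b), and take a multiplier with $u_1,u_2$ in the interior of $B(\bar u,\delta)$. Let $x'=x_1+tq$ with $\|q\|=1$ and $t\downarrow0$. Then $u_i'-u_i=O(t)$, so that
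$$o(t)\ge\langle n_1,u_1'-u_1\rangle+\langle n_2,u_2'-u_2\rangle\ge t\big(\langle x^*,q\rangle-\ell\|y^*\|-\mu\|z^*\|-\mu\rho\|n_2\|\big).$$
Thus (5.2) holds with $\omega(s)=\mu s$. Passing to the limit in it gives $\ell_\Lambda\le\ell$, and hence (a).

Conversely, let $L>\ell>\ell_\Lambda$. For some $\mu$ and $\delta_0$, inequality (5.2) holds on $B(\bar u,\delta_0)$ with $\omega(s)=\mu s$. Otherwise there would be multipliers at pairs tending to $(\bar u,\bar u)$ with
$$1=\|x_k^*\|>\ell\|y_k^*\|+k\|z_k^*\|+k\rho_k\|n_{2k}\|,$$
and their limit would give $\ell_\Lambda\ge\ell$. We may assume that the graphs are closed in $B(\bar u,\delta_0)$. We prove (b) with the constants $L$ and $4\mu$.

For $\rho=0$, the assertion follows from Proposition 4.2 and Corollary 5.2(i). For $\rho>0$, fix $0<\varepsilon<1-\max\{\ell/L,1/2\}$. For $v_i=(\xi_i,\eta_i,\zeta_i)\in U$ consider the norm
$$|(v_1,v_2)|:=\max\Big\{\frac{\|\eta_1\|}{L},\ \frac{\|\zeta_1\|}{4\mu},\ \frac{\|v_1-v_2\|}{4\mu\rho}\Big\}+\varepsilon\|\xi_1\|.$$
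Apply Lemma 2.2(i), with this norm, to the function $\|\xi_1-x'\|$ on the set of pairs in $B(\bar u,\delta_0)$, starting from $(u_1,u_2)$. We obtain a pair $(a,b)$ with $\|x_a-x'\|+|(a,b)-(u_1,u_2)|\le r$. If $\delta$ is small in terms of $L,\mu,\delta_0$ only, then $a$ and $b$ lie in the interior of $B(\bar u,\delta_0)$ and $\|a-b\|\le2\rho$.

Suppose that $x_a\ne x'$. Lemma 2.2(ii), with accuracy tending to zero, gives multipliers with gaps at most $2\rho+o(1)$ and
$$\|x^*\|\ge1-\varepsilon-o(1),\qquad L\|y^*\|+4\mu\|z^*\|+4\mu\rho\|n_2\|\le1+o(1).$$
Then (5.2) yields $1-\varepsilon\le\max\{\ell/L,1/2\}$, which is false. Hence $x_a=x'$, and $(a,b)$ is the required pair. This proves (b) and the formula for the infimum. The estimate of $\operatorname{lip}S(\bar p)$ follows from Corollary 5.2(ii).

If the graphs are convex, every multiplier satisfies $\langle n_1+n_2,u-u_1\rangle\le\rho\|n_2\|$ for all $u\in\Omega$. Hence $(x^*,y^*,0)\in\Lambda(\bar u)$ implies $(x^*,y^*)\in\widehat N(\bar p;\operatorname{gph}S)$. If $S$ is Lipschitz-like, this gives $\|x^*\|\le\operatorname{lip}S(\bar p)\|y^*\|$. Thus $\ell_\Lambda\le\operatorname{lip}S(\bar p)$. ∎

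The next corollary combines Theorem 5.1 with the idea of Gfrerer and Outrata [9] of treating the reference point separately.

**Corollary 5.5** (Directional criterion without subregularity). *Let $X$ be finite-dimensional, let the graphs be closed over $\bar p$, and assume (b) of Proposition 4.2. Let $\pi$ be a divergent weight. Then $S$ is Lipschitz-like around $\bar p$ if the following two conditions hold.*

(α) *The contingent cone to $\operatorname{gph}S$ at $\bar p$ projects onto $X$.*

(β) *There is no sequence of $(\pi,1)$-admissible multipliers with $\bar p\ne p_{1k}\to\bar p$, $\rho_k=o(\|p_{1k}-\bar p\|)$, $y_k^*\to0$ and $z_k^*\to0$.*

**Proof.** We claim that, for some $\ell\ge1$, condition $\mathrm M(\pi,\ell)$ holds at every solution $p\ne\bar p$ near $\bar p$. Otherwise there are solutions $\bar p\ne p_k\to\bar p$ at which it fails with $\ell=k$ and $\delta=\|p_k-\bar p\|/k$. From each violating sequence choose a multiplier with $\|y^*\|,\|z^*\|\le1/k$. Since $D_k\le D_1$, these multipliers contradict (β).

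The system is gap-free around all solutions near $\bar p$. By Theorems 5.1 and 2.1, the Fréchet normals to $\operatorname{gph}S$ at nearby points $p\ne\bar p$ satisfy $\|x^*\|\le\ell\|y^*\|$. By (α), the closed cone $\widehat N(\bar p;\operatorname{gph}S)$ contains no vector $(x^*,0)$ with $x^*\ne0$. It therefore satisfies such an inequality too, possibly with a larger constant. Theorem 2.1 completes the proof. ∎

To recover [9, Theorem 4.4], take $Q\equiv\{0\}$. That theorem assumes that $F$ is metrically subregular at $(\bar p,0)$ and that the linearized inclusion $0\in DF(\bar p,0)(q,\cdot)$ is solvable for every $q$. It also assumes that the directional limiting coderivative contains no element $(x^*,0)\ne0$ in any nonzero direction $(d,0)$ tangent to $\operatorname{gph}F$.

The first two assumptions give (α). Subregularity with constant $\kappa$ gives $D_1(p_1)\le2\kappa\rho$, so admissible multipliers satisfy $\|n_2\|\le6\kappa$. A sequence excluded in (β) would thus be bounded, and its limit would violate the third assumption.

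**Proposition 5.6** (Sharpness of Theorem 5.1).

(i) *Let $\pi$ be a weight with $\int_0^1\pi<\infty$. There is a gap-free system with $X=Y=Z=\mathbb R$, $F$ of class $C^1$ and $Q\equiv\{0\}$ that satisfies $\mathrm M(\pi,\ell)$ at $(0,0)$ for every $\ell>0$, while $S$ is not Lipschitz-like there.*

(ii) *Let $Y$ be infinite-dimensional and $X=Z=\mathbb R$. There is a system with $F$ bounded, $Q\equiv\{0\}$ and the graphs of $F,Q,S$ closed that satisfies $\mathrm M(\pi,1)$ at $(0,0)$ for every weight, while $S$ is not Lipschitz-like there.*

**Proof.** (i) Put $\tilde\pi(s):=\pi(s)+s^{-1/2}$ and $R(t):=\int_0^t\tilde\pi$. Let $f(x):=0$ for $x\le0$ and $f(x):=R^{-1}(x/2)$ for $x>0$. Then $f\in C^1$, and $f'=1/(2\tilde\pi(f))$ on $(0,\infty)$. Take $F(x,y):=\{f(x)\}$. The system is gap-free by Proposition 4.2(b).

A multiplier with $|x^*|=1$ has $x_1>0$ and $n_1=\lambda(f'(x_1),0,-1)$ with $|\lambda|=2\tilde\pi(f(x_1))$. Since $\rho\ge f(x_1)$, admissibility gives $\|n_2\|\le\tilde\pi(f(x_1))$. Hence $|z^*|\ge\tilde\pi(f(x_1))\ge1$ for small $x_1$, and $\mathrm M(\pi,\ell)$ holds vacuously. However, $S(x)=\emptyset$ for $x>0$.

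(ii) Choose unit vectors $e_k\in Y$ with mutual distances at least $1/2$, and let
$$\operatorname{gph}F:=\{0\}\cup\{(x,xe_k,1/k)\mid x\in\mathbb R,\ k\in\mathbb N\}.$$
This set is closed, and $\operatorname{gph}S=\{(0,0)\}$. A Fréchet normal $(x^*,y^*,\zeta)$ at a point of the $k$th line satisfies $x^*=-\langle y^*,e_k\rangle$. At the origin, test a normal on the points $(\pm t,\pm te_k,1/k)$, letting first $k\to\infty$ and then $t\downarrow0$. In both cases $|x^*|\le\|y^*\|$. Since $n_2$ has only a $Z^*$-component, $\mathrm M(\pi,1)$ holds. ∎

**Example 5.7** (Stability with no linear error bound). Let $a,b\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ be of class $C^2$, and put $h:=a+b$. Assume that $h(x,0)=0$ and $\nabla_yh(x,0)=0$ for all $x$, and that $\nabla^2_{yy}h(0,0)$ is nonsingular and indefinite. Let
$$F(x,y):=[a(x,y),\infty),\qquad Q(x,y):=[b(x,y),\infty).$$
Then $S(x)=\{y\mid h(x,y)\le0\}$, and $F\cap(-Q)$ is inner semicontinuous at $(0,0,a(0,0))$.

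Condition (1.2) fails because $\nabla h(0,0)=0$. If $e$ is a direction of positive curvature, the residual at $(0,te)$ is $O(t^2)$, while the distance to $\operatorname{gph}S$ is of order $t$. So $F+Q$ is not subregular, and no criterion that assumes or implies a linear error bound applies. The same is true at every nearby solution $(x,0)$.

On the other hand, $\|\nabla_xh\|=o(\|y\|)$ and $\|\nabla_yh\|\ge c\|y\|$ near the origin, for some $c>0$. The normals are $n_1=s(\nabla a(p_1),-1)$ and $n_2=t(\nabla b(p_2),1)$ with $s,t\ge0$, so that
$$(x^*,y^*)=t\nabla h(p_1)-z^*\nabla a(p_1)+t\big(\nabla b(p_2)-\nabla b(p_1)\big).$$
Hence, for every $\ell>0$, inequality (5.2) holds near the reference point with some $\mu$ and a linear modulus $\omega$. Corollary 5.2 gives $\operatorname{lip}S(0,0)=0$.

The last term in (5.2) is needed here. For $b=\|x\|_2^2$, the choice $p_1=0$, $p_2=(x_2,0)$, $s=t=1$ gives $x^*=2x_2$, $y^*=0$ and $z^*=0$.

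**Example 5.8** (Monotone operators in Hilbert spaces). Let $X=Y=Z$ be a Hilbert space. Let $F(x,y):=A(y)-x$ and $Q(x,y):=B(y)$, where $A$ and $B$ are maximal monotone, and $A$ is locally bounded and strongly monotone with modulus $c$. The system is gap-free by Proposition 4.2(c).

Fréchet coderivatives of maximal monotone operators are positive semidefinite [4]. Apply this to $A-cI$ and $B$. For a multiplier with $\|x^*\|=1$ we have $x^*=-z_1^*$, and therefore
$$\|y^*\|\ge\langle y^*,z_1^*\rangle\ge c-\|n_2\|\,\|z^*\|.$$
Thus $\mathrm M(\pi,1/c)$ holds for every weight. Theorem 5.1 returns the classical sharp bound $1/c$, with no use of (1.2), normal compactness or inner semicontinuity.
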